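\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Tol}{\mathrm{Tol}}
\newcommand{\DKL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}

\title{Matryoshka Policy Gradient beyond Realizability:\\
Exact Tolerance and a Universal Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matryoshka Policy Gradient (MPG) solves a fixed-horizon max-entropy problem
when the optimal policy is log-linear. It has been stated that, without this
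realizability assumption, MPG still converges to a unique best log-linear
policy. We show that for every horizon $n\geq2$ this fails for \emph{every}
admissible parametrization, except the tabular one on a single state. Moreover,
a non-global local maximum already appears for a reward within $C\tau$ of a
realizable one, where $\tau$ is the temperature and $C$ is an absolute constant,
independent of the features, their number, the spaces and the baseline policy.
In the bandit case, the largest harmless misspecification is exactly
$\tau/\kappa$, where $\kappa$ is a curvature of the policy class. Our main tool
is a gap theorem: the curvature of an exponential family is either zero or
larger than an absolute constant. The order $\tau$ is attained in all dimensions
by linear features on convex bodies. In contrast, analytic features that embed an
$m$-dimensional convex action space tolerate no misspecification once their
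number exceeds $m(m+3)/2$.
\end{abstract}

\noindent\textbf{Keywords:} policy gradient, entropy regularization,
misspecification, spurious local maxima, exponential families

\section{Introduction}

Policy Gradient (PG) methods go back to \citet{Williams} and \citet{Sutton}.
Their objective is not concave, and guarantees of global convergence came much
later, first for tabular policies \citep{Agarwal,Mei20}. Many of these guarantees
concern \emph{max-entropy} reinforcement learning (RL), where the agent pays for
its Kullback--Leibler divergence from a baseline policy. The optimal policy is
then a Boltzmann measure, which makes softmax policies a natural model, also for
continuous actions \citep{Haarnoja}.

For a fixed horizon, \citet{GH} introduced \emph{Matryoshka Policy Gradient}
(MPG), which trains one log-linear policy per step. Their Theorem~2 gives global
convergence on continuous spaces when the optimal policy is \emph{realizable},
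that is, belongs to the parametric class. Their Theorem~3 states that this
assumption can be dropped, with MPG converging to the unique best policy of the
class. A model is rarely exact, so the second statement is the one that
applications need.

That statement is false. A single counterexample would leave much room for
repair, however. One could hope that well-chosen features, many features, or
features close to tabular ones remain safe under a large misspecification. We
show that no choice of features achieves this.

\paragraph{Contributions.}
We work with log-linear policies and exact gradients. A \emph{trap} is a
non-global local maximum with negative definite Hessian. The \emph{tolerance} of
a parametrization is the infimum, in units of the temperature, of the distances
to realizability at which a trap occurs.
\begin{enumerate}[label=(\roman*)]
\item In the bandit case, the tolerance equals $1/\kappa$ for an explicit
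curvature $\kappa$. Below this threshold there is exactly one critical point
(Theorem~\ref{thm:exact}).
\item Either the features are tabular and $\kappa=0$, or $\kappa>10^{-6}$
(Theorem~\ref{thm:gap}).
\item For every horizon $n\geq2$, every parametrization other than the tabular
one on a single state has tolerance less than $10^6$ (Theorem~\ref{thm:all}).
This is optimal up to the value of the constant, in every dimension
(Proposition~\ref{prop:examples}).
\item Sufficiently many analytic features have tolerance zero, and the resulting
trap loses a third of the reward range (Theorem~\ref{thm:analytic}).
\end{enumerate}

\paragraph{Comparison with previous results and approaches.}
\citet{Chen} prove linear convergence of entropy-regularized PG with log-linear
policies on continuous spaces, assuming that the $Q$-function of every policy is
realizable. \citet{Agarwal} and \citet{BR} bound the suboptimality of PG methods
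by approximation errors and distribution mismatch coefficients. Such bounds do not
decide whether the best policy of the class is found. Spurious local maxima are
known for particular restricted classes; see \citet{BR} and \citet{MM}. Without
regularization, \citet{Mei23} and \citet{Lin} show that the approximation error
does not govern global convergence in bandits, and they give conditions based on
the ordering of the rewards. With regularization the temperature fixes a scale,
and we find that the approximation error has an exact worst-case threshold.

The closest earlier results are qualitative and concern finite sets. Under
regularity conditions, a set onto which all Bregman projections are unique is
convex \citep{Bauschke}, and convex exponential families come from partitions
\citep{MatusAy}. Together, these facts indicate that a non-tabular finite bandit
has two best policies for \emph{some} reward. They give no bound on the
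misspecification of that reward, which could a priori diverge with the dimension
or as the features approach tabular ones. They also produce ties rather than
traps. To our knowledge, neither the uniform bound nor the exact threshold was
known.

Several ideas are borrowed. The link between curvature and uniqueness of
projections is classical \citep{Federer}, as is the curvature of a statistical
model \citep{Efron}. Theorem~\ref{thm:gap} resembles the pinching theorems of
differential geometry, such as that of \citet{Ros}, although the norm and the
proof are different. The dimension count in Theorem~\ref{thm:analytic} is the one
used by \citet{Kuiper} for tight immersions. Our main argument runs as follows:
\begin{enumerate}[label=\roman*)]
\item In mean coordinates, the objective is concave for all rewards of
misspecification below $\tau/\kappa$.
\item Above this level we create a tie, and turn it into a trap with the help of a
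transcendence theorem of \citet{Ax}.
\item If $\kappa$ is small, a penalization argument in the manner of
\citet{Ekeland} shows that every policy puts much of its mass on a facet of the
convex hull of the features.
\item An induction on the dimension, with no loss in the constant, then shows
that the features are the vertices of a simplex.
\end{enumerate}

\section{Misspecified fixed-horizon max-entropy RL}

\subsection{Definitions}

\paragraph{Parametrization.}
The state space $\cS$ and the action space $\cA$ are closed subsets of Euclidean
spaces, possibly finite. The baseline $\overline\pi(\cdot|s)$ has full support in
$\cA$. Steps are indexed by the number $i\in\{1,\dots,n\}$ of remaining actions.
Step $i$ has a feature map $\psi^{(i)}:\cA\times\cS\to\RR^{P_i}$, with
$P_i\geq1$, and a policy
\[
\pi^{(i)}_\theta(\dd a|s)\propto
\exp\big(h^{(i)}_\theta(a,s)/\tau\big)\,\overline\pi(\dd a|s),
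\qquad h^{(i)}_\theta:=\theta^{(i)}\cdot\psi^{(i)} .
\]
As in \citet{GH}, the features are always \emph{admissible}: they are bounded and
continuous, and $h_\theta^{(i)}(\cdot,s)$ is non-constant for every $s$ and every
$\theta^{(i)}\neq0$. Hence $\psi^{(i)}(\cdot,s)$ takes at least $P_i+1$ values. We
call it \emph{tabular} if it takes exactly $P_i+1$ values. These are then
affinely independent, and after merging actions with equal features one obtains
the usual tabular softmax at $s$.

\paragraph{Environment.}
An environment consists of an initial law $\nu$, transition kernels $p^{(i)}$ and
bounded measurable rewards $r^{(i)}$. We let $p$ and $r$ depend on the step. This
is the stationary model of \citet{GH} once the step is recorded in the state,
which leaves the parametric policies unchanged.

\subsection{Objective and tolerance}

With $(S_i,A_i)$ denoting the state and action at step $i$, the objective is
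\[
J_n(\theta):=\EE_{\pi_\theta}\bigg[\sum_{i=1}^n r^{(i)}(A_i,S_i)
-\tau\,\DKL{\pi^{(i)}_\theta}{\overline\pi}(S_i)\bigg],
\]
and MPG with exact gradients is $\theta_{t+1}=\theta_t+\eta\nabla J_n(\theta_t)$.
The optimal policy has preferences $Q_*^{(i)}=r^{(i)}+p^{(i)}V_*^{(i-1)}$, where
$V_*^{(0)}=0$ and $V_*^{(i)}=\tau\log\EE_{\overline\pi}\exp(Q_*^{(i)}/\tau)$. For
given transitions, a reward is \emph{realizable} if each $Q_*^{(i)}$ is the sum of
some $h_\theta^{(i)}$ and a function of the state. The \emph{misspecification} of
$r$ is
\[
\varepsilon(r):=\inf\Big\{\max_i\|r^{(i)}-\tilde r^{(i)}\|_\infty:\ \tilde r
\text{ is realizable}\Big\}.
\]
For every small enough $\eta$, a trap attracts MPG from an open set of initial
parameters. We define
\[
\Tol:=\inf\{\varepsilon(r)/\tau:\ (\nu,p,r)\text{ is an environment for which }
J_n\text{ has a trap}\}\in[0,\infty].
\]
Multiplying $r$, $\theta$ and $\tau$ by a common factor shows that $\Tol$ does not
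depend on $\tau$. Theorem~3 of \citet{GH} would imply that $\Tol$ is always
infinite.

\section{The tolerance of Matryoshka Policy Gradient}

\subsection{Exact tolerance: the bandit case}

Suppose that $n=1$ and $|\cS|=1$, and drop the step and the state from the
notation. Let $\cH$ be the space of affine functions of $\psi$, so that
$\varepsilon(r)$ is the uniform distance from $r$ to $\cH$. Let $\Pi_\theta$ be
the orthogonal projection onto $\cH$ in $L^2(\pi_\theta)$. The \emph{curvature} of
the class is
\[
\kappa:=\sup_{\theta\in\RR^P}\ \sup_{X\in\cH\text{ non-constant}}
\frac{\EE_{\pi_\theta}|X^2-\Pi_\theta X^2|}{\Var_{\pi_\theta}(X)}\in[0,\infty].
\]
It measures how far $\cH$ is from being closed under multiplication.

\begin{thm}\label{thm:exact}
In the bandit case, $\Tol=1/\kappa$. More precisely:
\begin{enumerate}[label=(\roman*)]
\item If $\varepsilon(r)<\tau/\kappa$, then $J$ has exactly one critical point,
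which is its global maximum. If in addition $\overline\pi(\psi\in F)=0$ for every
hyperplane $F$, then from every $\theta_0$, MPG converges to this point for all
small enough $\eta$.
\item For every $\varepsilon>\tau/\kappa$, there is a continuous reward with
$\varepsilon(r)<\varepsilon$ for which $J$ has a trap.
\end{enumerate}
\end{thm}

The argument for Theorem~3 of \citet{GH} uses a Pythagorean identity for the
projection onto the parametric class. That identity holds when the parametric
policy is the second argument of $D_{\mathrm{KL}}$, whereas in $J$ it is the first.
Their realizable result does not use it.

\subsection{A universal gap for the curvature}

\begin{thm}\label{thm:gap}
If $\psi$ is tabular, then $\kappa=0$. Otherwise $\kappa>10^{-6}$. If the law of
$\psi$ under $\overline\pi$ has no atom, then $\kappa>1/200$.
\end{thm}

Thus the tolerance does not grow without bound as the features approach tabular
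ones. Adding one action to a tabular bandit, with a new feature vector and an
arbitrarily small baseline probability, brings it from infinity to below an
absolute constant.

\paragraph{Intuition of the proof.}
For a finite measure $\omega$ proportional to a policy, consider
\[
N(\omega):=\min_{X\in\cH\setminus\{0\}}
\|X\|_{L^1(\omega)}^2\big/\|X\|_{L^2(\omega)}^2 .
\]
In the tabular case this is the mass of the lightest action, and a minimizer is
the indicator of that action. When $\kappa$ is small, tilting $\omega$ by
$-\Pi X^2$ decreases $N$ almost as fast as it moves mass. We can therefore leave
the parametric family after moving a mass close to $N(\omega)$, and what remains
lies on a facet of the convex hull of the features. The facet has curvature at
most $\kappa$, so by induction it is tabular. Making each of its actions the
lightest in turn reveals the neighbouring facets, and they close up into a
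simplex. A last comparison of two tilts excludes any mass inside this simplex.

\subsection{Traps for every parametrization}

\begin{thm}\label{thm:all}
Let $n\geq2$. For every admissible parametrization, exactly one of the following
holds.
\begin{enumerate}[label=(\roman*)]
\item There is a single state and every $\psi^{(i)}$ is tabular. Then $J_n$ has
exactly one critical point in every environment, and $\Tol=\infty$.
\item $\Tol<10^6$.
\end{enumerate}
The bound in (ii) also holds for $n=1$ if $\psi^{(1)}(\cdot,s)$ is not tabular at
some state $s$.
\end{thm}

If the features are tabular at each state and there are two states, the trap has a
different origin. The two states share the parameter of the last step, and the
preceding step chooses between them. The agent avoids a state where it plays
badly, and it keeps playing badly there because it rarely visits it.

\subsection{Zero tolerance: analytic features}

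One might expect richer features to be safer. For analytic features, such as
polynomials or smooth networks with frozen hidden layers, the opposite happens.

\begin{thm}\label{thm:analytic}
Consider a bandit on a convex body $\cA\subset\RR^m$ with uniform baseline. Let
$\psi$ be real-analytic near $\cA$, with $|\psi(a)-\psi(a')|\geq c|a-a'|$ on $\cA$
for some $c>0$. Suppose that $P\geq\binom{m+k}{k}$ for an integer $k\geq2$. Then
there are a realizable reward $r_0$ with $\max r_0-\min r_0\leq1$ and a constant
$C$ with the following property. For all small enough $\tau$, some continuous
reward $r$ with
\[
\|r-r_0\|_\infty\leq C\big(\tau\log(1/\tau)\big)^{(k+1)/2}
\]
has a trap $\vartheta$ with $J(\vartheta)\leq\sup J-1/3$. In particular, $\Tol=0$
whenever $P>m(m+3)/2$.
\end{thm}

For a scalar action, the features $(a,a^2,a^3)$ already have tolerance zero.

\section{Analytical examples}

The following classes show that the upper bound on the tolerance cannot be made to
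vanish as the number of parameters grows.

\begin{prop}\label{prop:examples}
Consider the bandit case.
\begin{enumerate}[label=(\roman*)]
\item Let $\cA$ be a product of finite sets, let $\overline\pi$ be a product
measure, and let $\cH$ consist of the sums of functions of one coordinate. Then
$\Tol\geq1/\sqrt2$. For $\cA=\{-1,1\}^2$, $\Tol=1$.
\item Let $\cA$ be a convex body of any dimension, let $\overline\pi$ have a
log-concave density, and let $\psi(a)=a$. Then $1/64\leq\Tol<200$.
\end{enumerate}
\end{prop}

In (ii), Theorem~\ref{thm:exact} gives global convergence of MPG on a continuous
action space for every measurable reward within less than $\tau/64$ of an affine
function. The last case of (i) is the familiar two-spin mean-field model: with
uniform baseline and $r(a)=\beta\tau a_1a_2$, the maximum at $\theta=0$ splits in
two when $\beta$ exceeds $1$.

\section{Conclusion}

We have determined how far the realizability assumption behind the global
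convergence of MPG can be relaxed. For horizons $n\geq2$, apart from the one-state
tabular case, no admissible parametrization tolerates more than a constant
multiple of the temperature. In the bandit case the exact amount is the inverse of
a curvature. It is of order one for two natural classes in all dimensions, and it
vanishes for rich analytic features.

\paragraph{Limitations.}
(a) We do not know the largest finite tolerance of a bandit, only that it lies
between $1$ and $10^6$. (b) Our positive results concern a single state. (c) The
realizable part of the reward in Theorems~\ref{thm:exact} and~\ref{thm:all} can be
large compared with $\tau$. For rewards confined to $[-1,1]$, the traps are
obtained at all sufficiently small temperatures. (d) A trap attracts an open set
of initial parameters, which need not contain $\theta_0=0$.

\appendix
\section*{Appendix}

Appendix~\ref{app:geometry} computes the derivatives of the objective in mean
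coordinates. Appendix~\ref{app:proofs} proves the results in the order in which
they were stated. Appendix~\ref{app:assumptions} explains the role of each
assumption.

\section{Information geometry}\label{app:geometry}

In the bandit case, let $\mu$ be the law of $\psi$ under $\overline\pi$. Its
support is the closure of $\psi(\cA)$, which is compact and lies in no hyperplane.
We use the following standard facts \citep[Chapter~3]{WJ}. The map
$\theta\mapsto\xi:=\EE_{\pi_\theta}\psi$ is a diffeomorphism from $\RR^P$ onto the
interior $U$ of the convex hull of the support. The function
$\Phi(\xi):=\DKL{\pi_\theta}{\overline\pi}$ has gradient $\theta/\tau$ and Hessian
$\Sigma^{-1}$, where $\Sigma:=\Cov_{\pi_\theta}(\psi)$. We regard
$J=\EE_{\pi_\theta}r-\tau\Phi$ as a function of $\theta$ or of $\xi$. It is
real-analytic, since $\psi$ and $r$ are bounded.

\begin{lem}\label{lem:hessian}
A parameter $\theta$ is critical if and only if
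$\theta=\Sigma^{-1}\Cov_{\pi_\theta}(\psi,r)$. At any $\theta$, for
$X=v\cdot(\psi-\xi)$ and $u=\Sigma v$, we have
$D^2_\xi\Phi[u,u]=\EE_{\pi_\theta}X^2$ and
\[
D_\xi^2J[u,u]+\tau\,\EE_{\pi_\theta}X^2
=\EE_{\pi_\theta}\big[(r-\Pi_\theta r)X^2\big]
=\EE_{\pi_\theta}\big[r\,(X^2-\Pi_\theta X^2)\big].
\]
\end{lem}

\begin{proof}
Fix $\theta$ and write $r=\Pi_\theta r+f$. The expectation of $\Pi_\theta r$ under a
varying policy is affine in $\xi$, with gradient
$\Sigma^{-1}\Cov_{\pi_\theta}(\psi,r)$. Since $f\perp\cH$,
\[
\EE_{\pi_{\theta+t\tau v}}f
=\frac{\EE_{\pi_\theta}[fe^{tX}]}{\EE_{\pi_\theta}[e^{tX}]}
=\frac{t^2}{2}\,\EE_{\pi_\theta}[fX^2]+O(t^3).
\]
So the expectation of $f$ has zero gradient at $\theta$, and its Hessian can be
computed along any curve. This curve has velocity $u$ in mean coordinates. The
claims follow, the last one because $\Pi_\theta$ is self-adjoint.
\end{proof}

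The next lemma holds for every horizon and state space.

\begin{lem}\label{lem:strict}
A non-global local maximum $\vartheta$ of $J_n$ becomes a trap after an arbitrarily
small uniform change of the reward.
\end{lem}

\begin{proof}
The reward $r_\vartheta^{(i)}:=\tau\log(\dd\pi^{(i)}_\vartheta/\dd\overline\pi)$
has objective
$-\tau\sum_i\EE_{\pi_\theta}\DKL{\pi_\theta^{(i)}}{\pi_\vartheta^{(i)}}(S_i)$. This
is maximal at $\vartheta$, where its Hessian is negative definite by admissibility.
The objective is affine in the reward, so $(1-s)r+sr_\vartheta$ works for all small
$s>0$.
\end{proof}

\section{Proofs}\label{app:proofs}

We take $\tau=1$, except in Appendix~\ref{app:analytic}.

\subsection{On the exact tolerance}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}(i)}]
Let $c:=1-\kappa\varepsilon(r)>0$. Since $X^2-\Pi_\theta X^2\perp\cH$,
Lemma~\ref{lem:hessian} shows that $J+c\Phi$ is concave on $U$. Hence $J$ is
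strictly concave in $\xi$, and it remains to show that its supremum is attained.

Let $\xi_0$ correspond to $\theta=0$, and let the closed ball of radius $b$ around
$\xi_0$ lie in $U$. As $\Phi$ is convex and non-negative,
$\Phi(\xi_0+b\theta/|\theta|)\geq b|\theta|-\theta\cdot(\xi-\xi_0)$. Therefore
$\theta\cdot(\xi-\xi_0)\to\infty$ as $|\theta|\to\infty$. By concavity of
$J+c\Phi$,
\[
(\xi-\xi_0)\cdot\nabla_\xi J(\xi)\leq
(\xi-\xi_0)\cdot\nabla_\xi J(\xi_0)-c\,\theta\cdot(\xi-\xi_0).
\]
The right-hand side is negative outside a compact subset of $U$. Outside this set,
moving towards $\xi_0$ increases $J$, so the supremum is attained.

Now suppose that hyperplanes are $\mu$-null. Then the divergence is coercive, as
also shown by \citet{Chen}. Indeed, let $|\theta_j|\to\infty$ with
$\theta_j/|\theta_j|\to v$, and let
$E:=\{v\cdot\psi\geq\sup v\cdot\psi-\gamma\}$. We have $\pi_{\theta_j}(E)\to1$ and
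$\DKL{\pi_{\theta_j}}{\overline\pi}\geq
\pi_{\theta_j}(E)\log(1/\overline\pi(E))-\log2$, while $\overline\pi(E)\to0$ as
$\gamma\to0$. Thus $\{J\geq J(\theta_0)\}$ is compact. For small $\eta$, each step
of MPG stays in this set and increases $J$ by at least
$\eta|\nabla J(\theta_t)|^2/2$. All limit points are therefore critical, and there
is only one critical point.
\end{proof}

A tie does not automatically yield a trap, because the maximizers could form a
continuum. To handle this we use two published results. By the \emph{curve
selection lemma} \citep{Loj}, a real-analytic set with a non-isolated point
contains a non-constant analytic arc. By the theorem of \citet{Ax}, if $q\geq1$
analytic functions $y_1,\dots,y_q$ of one variable are linearly independent over
$\mathbb Q$ modulo constants, then
$\mathbb C(y_1,\dots,y_q,e^{y_1},\dots,e^{y_q})$ has transcendence degree at least
$q+1$ over $\mathbb C$.

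\begin{lem}\label{lem:tie}
Suppose that the restriction of $J$ to an open set $W$ has at least two
maximizers. Then adding a suitable, arbitrarily small, bounded function to $r$
creates a non-global local maximum. If $r$ is continuous, so is the new reward.
\end{lem}

\begin{proof}
Let $M$ be the set of maximizers on $W$, and fix $\theta_0\in M$. Up to a constant,
the reward $r_s:=(1-s)r+sh_{\theta_0}$ has objective
\[
J_s(\theta)=(1-s)J(\theta)-s\DKL{\pi_\theta}{\pi_{\theta_0}} .
\]
For $0<s<1$, the point $\theta_0$ is the unique maximizer of $J_s$ on $W$, and the
Hessian there is negative definite. Let $\cH_2$ be the space of polynomials of
degree at most two in $\psi$.

Suppose first that $\dd\pi_{\theta_1}/\dd\pi_{\theta_0}\notin\cH_2$ for some
$\theta_1\in M$. Let $f$ be a multiple of the component of this density orthogonal
to $\cH_2$ in $L^2(\pi_{\theta_0})$, so large that
$\EE_{\pi_{\theta_1}}f>\DKL{\pi_{\theta_1}}{\pi_{\theta_0}}$. It is bounded and
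continuous, and $\EE_{\pi_\theta}f=O(|\theta-\theta_0|^3)$. For the reward
$r_s+sf$, the point $\theta_0$ is still a local maximum, and $\theta_1$ is strictly
better.

Otherwise the functions $e^{h_\theta}$, $\theta\in M$, lie in the
finite-dimensional space $E:=e^{h_{\theta_0}}\cH_2$. We claim that $M$ is discrete.
If not, it contains a non-constant analytic arc $\theta(t)$. Choose actions
$a_1,\dots,a_l$ such that evaluation at these actions is an isomorphism
$E\to\RR^l$, and put $y_j(t):=h_{\theta(t)}(a_j)$ and $z_j:=e^{y_j}$. For any bounded
$g$, the integral $\int ge^{h_{\theta(t)}}\dd\overline\pi$ is a fixed linear form in
$z(t)$. The points of $M$ are critical, so by Lemma~\ref{lem:hessian} the vector
$\theta(t)$, and hence each $y_j$, is a rational function of $z$. Let $q$ be the
dimension of the $\mathbb Q$-span of the $y_j$ modulo constants. The arc is not
constant, so $q\geq1$. All the $z_j$ are algebraic over the field generated by $q$ of
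them. Thus $\mathbb C(y,z)=\mathbb C(z)$ has transcendence degree at most $q$, which
contradicts Ax's theorem.

Any $\theta_1\in M\setminus\{\theta_0\}$ is therefore a strict local maximum of $J$.
For small $s$, the function $J_s$ has a local maximum near $\theta_1$, and its value
is less than $J_s(\theta_0)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}(ii)}]
By Lemma~\ref{lem:strict}, it suffices to find a non-global local maximum. Suppose
that there is none for any continuous $r$ with $\varepsilon(r)<\varepsilon$. By
Lemma~\ref{lem:tie}, no such reward has two maximizers on an open set.

Take $\varepsilon'\in(1/\kappa,\varepsilon)$. Choose $\theta_0$ and a centered
$X\in\cH$ such that $R:=X^2-\Pi_{\theta_0}X^2$ satisfies
$\varepsilon'\EE_{\pi_{\theta_0}}|R|>\EE_{\pi_{\theta_0}}X^2$. For large $l$, the
function $\rho:=\varepsilon'\tanh(lR)$ satisfies
$\EE_{\pi_{\theta_0}}[\rho R]>\EE_{\pi_{\theta_0}}X^2$. Let $J_t$ be the objective of
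\[
r_t:=h_{\theta_0}+t(\rho-\Pi_{\theta_0}\rho),\qquad 0\leq t\leq1 ,
\]
and note that $\varepsilon(r_t)\leq\varepsilon'$. By Lemma~\ref{lem:hessian},
$\theta_0$ is critical for every $t$. There is $t_0\in(0,1)$ such that the Hessian
at $\theta_0$ is negative definite for $t<t_0$ and has a positive direction for
$t>t_0$. So $\theta_0$ is a global maximizer for $t<t_0$. By continuity it is one
for $t=t_0$, and it is then the only one.

Let $B\subset U$ be a closed ball centered at the mean $\xi_0$ of $\pi_{\theta_0}$.
For $t>t_0$, let $\widehat J_t$ be the concave envelope of $J_t$ on $B$, and let
$v_t$ be a supergradient of $\widehat J_t$ at $\xi_0$. The function
\[
G_t(\xi):=J_t(\xi)-v_t\cdot(\xi-\xi_0)
\]
has maximum $\widehat J_t(\xi_0)$ on $B$, and $\xi_0$ is a convex combination of its
maximizers. The point $\xi_0$ is not one of them, because of the positive direction.
Hence there are at least two.

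As $t\downarrow t_0$, we have $\widehat J_t(\xi_0)\to J_{t_0}(\xi_0)$, and $v_t$ stays
bounded. Any limit $v$ satisfies
$J_{t_0}(\xi)-v\cdot(\xi-\xi_0)\leq J_{t_0}(\xi_0)$ on $B$, so
$v=\nabla J_{t_0}(\xi_0)=0$. Thus $G_t\to J_{t_0}$ uniformly, and for $t$ close to
$t_0$ the maximizers of $G_t$ are interior to $B$. But $G_t$ is the objective of the
reward $r_t-v_t\cdot(\psi-\xi_0)$, whose misspecification is at most $\varepsilon'$.
This is a contradiction.
\end{proof}

\subsection{On the curvature gap}

We work with a finite non-zero measure $\mu$ on $\RR^d$ whose support is compact and
lies in no hyperplane. Now $\cH$ is the space of affine functions on $\RR^d$, and
$\cM:=\{e^h\mu:h\in\cH\}$. For $\omega\in\cM$, norms and the projection $\Pi$ onto
$\cH$ are taken with respect to $\omega$. We say that $\mu$ is \emph{$\delta$-flat} if
\[
\|X^2-\Pi X^2\|_1\leq\delta\|X\|_2^2\qquad\text{for all }\omega\in\cM,\ X\in\cH .
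\]
If $\kappa\leq\delta$, then the law of $\psi$ is $\delta$-flat. Applying the
definition to $X\pm Y$, with $X$ and $Y$ of norm one, gives
\begin{equation}\label{eq:product}
\|XY-\Pi(XY)\|_1\leq\delta\|X\|_2\|Y\|_2\qquad\text{for all }X,Y\in\cH .
\end{equation}

Recall that $N(\omega)=\min_{X\in\cH\setminus\{0\}}\|X\|_1^2/\|X\|_2^2$. This
quantity is positive, depends continuously on $h$ when $\omega=e^h\mu$, and satisfies
$N(c\omega)=cN(\omega)$. By Cauchy--Schwarz, $N(\omega)\leq\omega(F^c)$ for every
hyperplane $F$. If $X,Y\in\cH$ are orthonormal, then
$\sqrt{N(\omega)}\leq\|X\cos\varphi+Y\sin\varphi\|_1$ for all $\varphi$. The mean of
$|\cos\varphi|$ is less than $1/1.57$, so averaging over $\varphi$ gives
\begin{equation}\label{eq:rotation}
1.57\sqrt{N(\omega)}\leq\int\sqrt{X^2+Y^2}\,\dd\omega .
\end{equation}
A \emph{facet} is a hyperplane $F$ such that $\mu$ is carried by one closed side of
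$F$, $\mu(F)>0$, and the support of $\mu|_F$ affinely spans $F$.

\begin{lem}\label{lem:heredity}
If $\mu$ is $\delta$-flat and $F$ is a facet, then $\mu|_F$ is $\delta$-flat as a
measure on $F$.
\end{lem}

\begin{proof}
Let $\omega\in\cM$ and $X\in\cH$. Write $F=\{Y=0\}$ with $Y\in\cH$ non-negative on the
support, and let $\omega_t:=e^{-tY}\omega$. Let $Z_t,Z\in\cH$ be best approximations of
$X^2$ in $L^2(\omega_t)$ and in $L^2(\omega|_F)$. As $t\to\infty$,
\[
\|X^2-Z_t\|_{L^2(\omega|_F)}\leq\|X^2-Z_t\|_{L^2(\omega_t)}
\leq\|X^2-Z\|_{L^2(\omega_t)}\longrightarrow\|X^2-Z\|_{L^2(\omega|_F)} .
\]
By Pythagoras' theorem, $Z_t\to Z$ in $L^2(\omega|_F)$. It remains to pass to the limit
in $\|X^2-Z_t\|_{L^1(\omega|_F)}\leq\delta\|X\|^2_{L^2(\omega_t)}$.
\end{proof}

\begin{lem}\label{lem:facet}
Let $d\geq1$, let $\mu$ be $\delta$-flat, and let $0<\alpha\leq1/5$ satisfy
$(1+\alpha)(1-30\delta)>1+\delta$. For every $\omega\in\cM$ there is a facet $F$ with
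\begin{equation}\label{eq:dominant}
\omega(F^c)\leq(1+\alpha)N(\omega).
\end{equation}
\end{lem}

\begin{proof}
We first check that for $x\geq0$ and $y\in\RR$,
\begin{equation}\label{eq:pointwise}
(y-x)^2\leq2(y^2-3x^2+2x)+24|y-x^2| .
\end{equation}
Equivalently, $q(y):=(y+x)^2-8x^2+4x\geq-24|y-x^2|$. For $x\leq3$ this follows from the
convexity of $q$, since $q(x^2)=x(x-1)^2(x+4)\geq0$ and $0\leq q'(x^2)\leq24$. For $x>3$,
either $y\geq2x$ and $q(y)\geq0$, or $|y-x^2|\geq x^2/3$ while $q(y)\geq-8x^2$.

Next we show that
\[
G(\omega'):=(1+\alpha)N(\omega')+\int|\dd\omega'-\dd\omega|
\]
has no minimum on $\cM$. Fix $\omega'$, take norms with respect to it, and write
$N':=N(\omega')$. Scale a minimizer $X$ in the definition of $N'$ so that
$\|X\|_1=\|X\|_2^2=N'$, and let $Z:=\Pi X^2$. Flatness gives $\|Z\|_1\leq(1+\delta)N'$.
The definition of $N'$ then gives $\|Z\|_2^2\leq(1+\delta)^2N'$. Integrating
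\eqref{eq:pointwise} with $x=|X|$ and $y=Z$ yields
\[
\big\|Z-|X|\big\|_2^2\leq2\big((1+\delta)^2-1\big)N'+24\delta N'\leq30\delta N' .
\]
Along the curve $e^{-tZ}\omega'$, the derivative of $\|X\|_1^2/\|X\|_2^2$ at $t=0$ is
\[
-2\int|X|Z\,\dd\omega'+\int X^2Z\,\dd\omega'
=\big\|Z-|X|\big\|_2^2-N'\leq-(1-30\delta)N' ,
\]
where we used $\int X^2Z\,\dd\omega'=\|Z\|_2^2$. The second term of $G$ increases by at
most $t(1+\delta)N'+o(t)$. Hence $G(e^{-tZ}\omega')<G(\omega')$ for small $t>0$.

Take a minimizing sequence $e^{h_j}\omega$ along which
$G\leq G(\omega)=(1+\alpha)N(\omega)$. As there is no minimum, $\|h_j\|\to\infty$ for any
norm on $\cH$, and we may assume that $h_j/\|h_j\|\to-Y\neq0$. Then $e^{h_j}$ tends to
$\infty$ on $\{Y<0\}$ and to $0$ on $S:=\{Y>0\}$. Since
$\int|e^{h_j}-1|\,\dd\omega\leq(1+\alpha)N(\omega)$, Fatou's lemma shows that $Y\geq0$
almost everywhere and that $\omega(S)\leq(1+\alpha)N(\omega)$.

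If two independent elements of $\cH$ vanished almost everywhere outside $S$, then
\eqref{eq:rotation} and Cauchy--Schwarz would give
$1.57^2N(\omega)\leq2\omega(S)\leq2.4N(\omega)$, which is false. So only multiples of $Y$
vanish almost everywhere on $\{Y=0\}$. As $\dim\cH\geq2$, this set has positive mass and
is a facet.
\end{proof}

From now on $\delta:=10^{-6}$ and $\alpha:=32\delta$, so that Lemma~\ref{lem:facet}
applies. We call a facet \emph{dominant} for $\omega$ if it satisfies
\eqref{eq:dominant}.

\begin{lem}\label{lem:atoms}
Let $\mu$ be $\delta$-flat, and let $F$ be a facet such that $\mu|_F$ consists of $d$
atoms. If $F$ is dominant for $\omega$, then each of these atoms $a$ satisfies
$\omega(a)\geq0.92\,\omega(F^c)$.
\end{lem}

\begin{proof}
Rescale $\omega$ so that $N(\omega)=1$, and let $S:=F^c$. Let $Y\in\cH\setminus\{0\}$
vanish on $F$, be non-negative on the support, and satisfy $\|Y\|_1=\|Y\|_2^2$. This
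common value equals $\|Y\|_1^2/\|Y\|_2^2$, so it lies in $[1,\omega(S)]$. Therefore
$\|\one_S-Y\|_2^2=\omega(S)-\|Y\|_1\leq\alpha$.

The affine functions vanishing at the other $d-1$ atoms form a plane that contains $Y$.
Let $X$ be a unit vector of this plane orthogonal to $Y$. By \eqref{eq:rotation},
applied to $X$ and $Y/\|Y\|_2$,
\[
\omega(a)|X(a)|\geq1.57-\sqrt{2\omega(S)}\geq0.15 .
\]
Put $Z:=X-\Pi(XY)$. Since $X=X\one_{\{a\}}+X\one_S$ almost everywhere,
\eqref{eq:product} gives
\[
\|Z-X\one_{\{a\}}\|_1\leq\|X(\one_S-Y)\|_1+\|XY-\Pi(XY)\|_1
\leq\sqrt\alpha+\delta\sqrt{1+\alpha}\leq0.006 .
\]
Thus $z:=\omega(a)|Z(a)|\geq0.144$ and $\|Z\|_1\leq z+0.006\leq25z/24$. Also
$\|Z\|_2^2\geq z^2/\omega(a)$. As $N(\omega)=1$, we conclude that
$\omega(a)\geq(24/25)^2\geq0.92(1+\alpha)\geq0.92\,\omega(S)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:gap}}]
If $\psi$ is tabular, then every function of $\psi$ belongs to $\cH$, and $\kappa=0$. If
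$\kappa\leq1/200$, we apply Lemma~\ref{lem:facet} with the constants $1/200$ and $1/5$,
then Lemma~\ref{lem:heredity}, and repeat until the dimension is zero. This produces an
atom, which proves the last claim.

It remains to show that a $10^{-6}$-flat measure on $\RR^d$ consists of $d+1$ atoms. We
argue by induction, the case $d=0$ being trivial. By Lemma~\ref{lem:heredity}, every
facet carries exactly $d$ atoms and no other mass. In particular,
Lemma~\ref{lem:atoms} applies to every dominant facet.

\emph{Step 1: the convex hull of the support is a simplex.}
Fix a facet $F$, with atoms $a_1,\dots,a_d$, and let $S:=F^c$. For every $w$ in the
connected set $\{w\in\RR^d:\min_iw_i=1\}$, there is a unique $\omega_w\in\cM$ with
\[
\omega_w(a_i)=w_i\quad(1\leq i\leq d),\qquad\omega_w(S)=1.1 .
\]
Indeed, the first conditions determine $h$ on $F$, and the mass of $S$ increases
strictly from $0$ to $\infty$ with the remaining coordinate of $h$. The map
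$w\mapsto\omega_w$ is continuous.

Since $0.92\cdot1.1>1$, Lemma~\ref{lem:atoms} shows that $F$ is not dominant for
$\omega_w$. Let $F'\neq F$ be a dominant facet. Then
$\omega_w(F'^c)\leq(1+\alpha)\,1.1<2$, so $F'$ omits exactly one of $a_1,\dots,a_d$. Its
remaining atom $a_0$ lies in $S$, and $\omega_w(a_0)\geq0.92\,\omega_w(F'^c)\geq0.92$.

The sets $\{w:\omega_w(a)>0.55\}$, for $a\in S$, are relatively open and pairwise
disjoint, and we have just seen that they cover all $w$. By connectedness, $a_0$ does not
depend on $w$. If $w_i=1$ and all other coordinates equal $2$, the omitted atom is $a_i$.
Hence any $d$ of the points $a_0,\dots,a_d$ span a facet. So $\mu$ is carried by the
simplex with these vertices, and its only mass on the boundary is at the vertices. This
simplex has no facets other than the $d+1$ just found.

\emph{Step 2: there is no mass in the interior.}
Let $x_0,\dots,x_d$ be the barycentric coordinates, and let
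$\omega:=\omega_{(1,\dots,1)}$. Each vertex has mass in $[0.92,1.1]$, and the interior has
mass at most $0.18$. Put $E_i:=\{1/2<x_i<5/6\}$. We claim that
\begin{equation}\label{eq:claim}
\omega(0<x_i\leq1/2)>0\quad\Longrightarrow\quad
\omega(E_i)>\omega(E_j)\ \text{ for all }j\neq i .
\end{equation}

Let $\omega_t:=e^{-tx_i}\omega$ for $t\geq\log2$. Then
$N(\omega_t)\leq\omega_t(x_i>0)\leq0.73$, whereas $\omega_t(x_j>0)\geq0.92$ for $j\neq i$.
So the dominant facet for $\omega_t$ is $\{x_i=0\}$. Let $e_t$ be the mean of $x_i$ under
$\omega_t$ conditioned on $\{x_i>0\}$. Using $X=x_i$ to bound $N(\omega_t)$ in
\eqref{eq:dominant}, we see that the conditional variance of $x_i$ is at most
$\alpha e_t^2$.

At $t=\log2$ we have $e_t\geq0.46/(0.46+0.18)>2/3$. As $t\to\infty$, $e_t$ tends to the
essential infimum of $x_i$ on $\{x_i>0\}$, which is at most $1/2$. Choose $t$ with
$e_t=2/3$. By Chebyshev's inequality, $E_i$ has conditional probability at least
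$1-16\alpha>1/2$. For $j\neq i$, we have $0<x_i<1/2$ almost everywhere on $E_j$. Therefore
\[
\omega(E_i)\geq e^{t/2}\omega_t(E_i)>e^{t/2}\omega_t(E_j)\geq\omega(E_j),
\]
which proves \eqref{eq:claim}.

If the interior had positive mass, the premise of \eqref{eq:claim} would hold for some
$i$. Then $\omega(E_i)>0$, so it would also hold for any $j\neq i$. We would get
$\omega(E_i)>\omega(E_j)>\omega(E_i)$. This contradiction completes the induction.
\end{proof}

\subsection{On general parametrizations}

We need two facts on finite action sets. The first says that a linear function of the
logits can be doubled at a comparable cost, if we are free to choose its sign.

\begin{lem}\label{lem:doubling}
Let $p$ be a positive probability vector, and let $\lambda\neq0$ satisfy
$\sum_b\lambda_b=0$. Write $p_D\propto pe^D$, and let
$K:=\inf\{\DKL{p_D}{p}:|\lambda\cdot D|\geq1\}$. Then $K>0$, and there is $D'$ with
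\[
|\lambda\cdot D'|=2,\qquad\DKL{p_{D'}}{p}\leq1000K,\qquad
\|D'\|_\infty\leq2\max\Big(1,\max_{b:\lambda_b\neq0}|\lambda_b|^{-1}\Big).
\]
\end{lem}

\begin{proof}
We may shift $D$ so that $p_D=pe^D$. If the divergence tends to zero, then $D\to0$, so
$K>0$. Take such a $D$ with $|\lambda\cdot D|\geq1$ and divergence at most $8K/7$. The
divergence dominates $\sum_bp_b(e^{D_b/2}-1)^2$, and $(e^{x/2}-1)^2\geq\min(1,x^2)/7$.
Hence $\sum_bp_b\min(1,D_b^2)\leq8K$. Let $T$ be the support of $\lambda$, which has at
least two elements.

Suppose that $|D|>1$ somewhere on $T$. The least likely $b\in T$ then has
$p_b\leq\min(8K,1/2)$. For $D':=-2\one_{\{b\}}/|\lambda_b|$, the divergence is at most
$-\log(1-p_b)\leq16K$.

Otherwise take $D':=2D\one_T/(\lambda\cdot D)$, so that $\|D'\|_\infty\leq2$. Since
$p_{tD'}\leq e^4p$ for $t\in[0,1]$,
\[
\DKL{p_{D'}}{p}=\int_0^1t\,\Var_{p_{tD'}}(D')\,\dd t
\leq\frac{e^4}{2}\sum_bp_b(D_b')^2\leq16e^4K\leq1000K.\qedhere
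\]
\end{proof}

\begin{lem}\label{lem:boundary}
Consider one step with finitely many states and actions, and let $V_s(\pi)$ be the
regularized value at $s$. Let $\pi_\infty$ be a limit of log-linear policies that gives
probability zero to some action at some state. Then there are log-linear policies $\pi$
arbitrarily close to $\pi_\infty$ with $V_s(\pi)\geq V_s(\pi_\infty)$ for all $s$, and
with strict inequality for some $s$.
\end{lem}

\begin{proof}
Let $\pi_{\theta_j}\to\pi_\infty$, and let $T_s$ be the support of $\pi_\infty(\cdot|s)$.
Let $L\theta$ be the vector of all differences of preferences within the sets $T_s$. As
$L$ is linear and $L\theta_j$ converges, we can write $\theta_j=\vartheta+v_j+o(1)$ with
$Lv_j=0$. For $v=v_j$ with $j$ large, $h_v(\cdot,s)$ is constant on $T_s$ and strictly
smaller outside. So $\pi_{\vartheta+tv}(\cdot|s)$ equals $(1-e_s)\pi_\infty(\cdot|s)$ on
$T_s$, where $e_s\to0$ as $t\to\infty$, and $e_s>0$ unless $T_s$ contains every action.
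The value at $s$ exceeds $V_s(\pi_\infty)$ by $e_s\log(1/e_s)+O(e_s)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:all}}]
In case (i), $J_n$ is a sum of $n$ bandit objectives in separate variables, each with
$\kappa=0$. Theorem~\ref{thm:exact}(i) gives the claim.

Suppose that some $\psi^{(i)}(\cdot,s)$ is not tabular. By Theorems~\ref{thm:exact}
and~\ref{thm:gap}, the corresponding bandit has a trap for a reward
$h^{(i)}_\vartheta(\cdot,s)+\rho$ with $\|\rho\|_\infty<10^6$. Start at $s$ and let every
transition lead to $s$. Use the reward $h_\vartheta^{(i)}(a,s')+\rho(a)$ at step $i$, and
zero at the other steps. Without $\rho$ this reward is realizable. The objective is again
a sum of bandit objectives, so it has a trap. This argument also covers $n=1$.

In the remaining case there are two distinct states $s,s'$, and all the features are
tabular at both. At each of these states and at each step, we merge actions with equal
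features.

\emph{Step 1: the last step.}
Write $\theta$ for $\theta^{(1)}$, and fix two actions $a_0,a_1$ at $s$. Choose $\vartheta$
such that $\pi_\vartheta(a_0|s)=\pi_\vartheta(a_1|s)\geq1/2-\gamma$, with $\gamma>0$ small.
Let
\[
u(\theta):=\log\frac{\pi_\theta(a_1|s)}{\pi_\theta(a_0|s)},\qquad
D(\theta):=h_{\theta-\vartheta}(\cdot,s') .
\]
Since the features are tabular at $s'$, the map $\theta-\vartheta\mapsto D(\theta)$ is an
isomorphism onto vectors modulo constants. Hence $u=\lambda\cdot D$ for a vector
$\lambda\neq0$ with zero sum, which does not depend on $\vartheta$.

Apply Lemma~\ref{lem:doubling} to $p=\pi_\vartheta(\cdot|s')$. We obtain $K>0$ and a
parameter $\theta'$ with $|u(\theta')|=2$, where $|\theta'-\vartheta|$ is bounded
independently of $\gamma$. Exchanging $a_0$ and $a_1$ if necessary, we have
$u(\theta')=2$. For $\gamma$ small enough, it follows that
\[
\pi_{\theta'}(a_1|s)\geq0.88,\qquad\DKL{\pi_{\theta'}}{\pi_\vartheta}(s)\leq1 ,
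\]
because $e^2/(1+e^2)>0.88$ and $\log2<1$.

Take $r^{(1)}:=\log(\dd\pi_\vartheta/\dd\overline\pi)+\rho$ with $0\leq\rho\leq100$, where on
the states $s$ and $s'$ the function $\rho$ equals $100$ at $(a_1,s)$ and zero elsewhere.
The values of the two states are
\[
V_s=100\,\pi_\theta(a_1|s)-\DKL{\pi_\theta}{\pi_\vartheta}(s),\qquad
V_{s'}=-\DKL{\pi_\theta}{\pi_\vartheta}(s') .
\]

\emph{Step 2: the earlier steps.}
Start at $s$. At steps $i\geq3$, all rewards are zero and all transitions lead to $s$. At
step $2$, one merged action leads to $s$ and the others lead to $s'$. The reward at step
$2$ is a preference $h^{(2)}$ which, at the state $s$, is constant on these other actions.
Without $\rho$, the whole reward is realizable, since then $V_*^{(1)}=0$. So
$\varepsilon(r)\leq100$.

Step $2$ is tabular at $s$. For fixed $\theta$, the maximum of $J_n$ over
$\theta^{(2)},\dots,\theta^{(n)}$ is therefore attained, and up to a constant it equals
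$\log(e^{V_s}+we^{V_{s'}})$. The choice of $h^{(2)}$ lets us give $w$ any positive value,
and we take $w:=e^{75}/(1-e^{-K})$. By Lemma~\ref{lem:strict}, it suffices to find a
non-global local maximum of
\[
\Psi(\theta):=e^{V_s}-w\big(1-e^{V_{s'}}\big).
\]

\emph{Step 3: the local maximum.}
Let $\Omega:=\{\theta:\pi_\theta(a_1|s)<3/4\}$. On $\Omega$ we have $\Psi\leq e^{75}$. Since
$1-e^{-1000K}\leq1000(1-e^{-K})$,
\[
\Psi(\theta')\geq e^{87}-1000e^{75}>e^{75} .
\]
It remains to show that $\Psi$ attains its supremum on the open set $\Omega$. This supremum
is at least $\Psi(\vartheta)>0$. If $\theta\in\Omega$ and $\pi_\theta(a_1|s)\geq0.74$, then
$u(\theta)\geq1$, so $V_{s'}\leq-K$ and $\Psi(\theta)\leq0$. Along a subsequence, the
policies of a maximizing sequence thus converge at $s$ and $s'$ to some $\pi_\infty$ with
$\pi_\infty(a_1|s)\leq0.74$. As $\Psi$ is strictly increasing in $V_s$ and $V_{s'}$,
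Lemma~\ref{lem:boundary} shows that $\pi_\infty$ has no zero entry. The parameters
therefore converge, and their limit maximizes $\Psi$ on $\Omega$.
\end{proof}

\subsection{On analytic features}\label{app:analytic}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:analytic}}]
Let $a_0$ maximize $|\psi|$ on $\cA$. Put
$h_0:=\gamma\,\psi(a_0)\cdot(\psi-\psi(a_0))$, with $\gamma>0$ so small that
$\|h_0\|_\infty\leq0.05$. Then $h_0(a_0)=0$ and
\[
h_0(a)\leq-\tfrac\gamma2|\psi(a)-\psi(a_0)|^2\leq-c_1|a-a_0|^2
\]
for some $c_1>0$. Since $\dim\cH=P+1>\binom{m+k}{k}$, some non-zero $g\in\cH$ has vanishing
Taylor polynomial of order $k$ at $a_0$. We scale it so that $\max g-\min g=0.9$ and
$\max g\geq0.45$. The reward $r_0:=h_0+g$ is realizable, has oscillation at most $1$, and
satisfies $\max r_0\geq0.4$.

Let $\pi_\vartheta\propto e^{h_0/\tau}\overline\pi$, and take $L^2$ norms and $\Pi$ with
respect to this policy. We claim that for some $C_1$ and all small $\tau$,
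\begin{equation}\label{eq:norms}
\|f\|_\infty\leq\tau^{-C_1}\|f\|_2\qquad\text{for all }f\in\cH .
\end{equation}
By analyticity and finite dimension, there is $l$ such that the Taylor polynomial of order
$l$ at $a_0$ determines $f\in\cH$. Writing $f_j$ for its homogeneous parts, we have
\[
f(a_0+\tau y)=\sum_{j\leq l}\tau^jf_j(y)+O\big(\tau^{l+1}\|f\|_\infty\big),
\qquad y\in\cA-a_0 .
\]
All norms on polynomials of degree at most $l$ are equivalent. For small $\tau$, the
$L^2(\cA-a_0)$ norm of this function of $y$ is therefore at least a constant times
$\tau^l\|f\|_\infty$. On the set $a_0+\tau(\cA-a_0)\subset\cA$, the function $h_0/\tau$ is
bounded below uniformly in $\tau$. As $h_0\leq0$, the density of $\pi_\vartheta$ is bounded
below there too. This proves \eqref{eq:norms}. It also shows that
$\EE_{\overline\pi}e^{h_0/\tau}$ is at least a constant times $\tau^m$.

Let $\varrho:=(M\tau\log(1/\tau))^{1/2}$. Let $\chi:\cA\to[0,1]$ be continuous, equal to $0$
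for $|a-a_0|\leq\varrho$ and to $1$ for $|a-a_0|\geq2\varrho$. Then
$\|\chi g\|_2^2=O(\tau^{c_1M-m})$. We fix $M$ so large that $\|\chi g\|_2\leq\tau^{C_1+k}$
for small $\tau$, and define
\[
r:=h_0+\chi g-\Pi(\chi g).
\]
By \eqref{eq:norms},
$\|r-r_0\|_\infty\leq\|(1-\chi)g\|_\infty+\tau^k=O(\varrho^{k+1})$, as required.

Since $r-h_0\perp\cH$, the point $\vartheta$ is critical by Lemma~\ref{lem:hessian}. For a
non-zero centered $X\in\cH$,
\[
\EE_{\pi_\vartheta}\big[(r-h_0)X^2\big]\leq\|\chi g\|_2\|X\|_\infty\|X\|_2
\leq\tau^k\|X\|_2^2<\tau\|X\|_2^2 ,
\]
so the Hessian at $\vartheta$ is negative definite. Finally,
$J(\vartheta)\leq\EE_{\pi_\vartheta}r=\EE_{\pi_\vartheta}h_0\leq0$, whereas the policy with
preference $r_0$ gives
\[
\sup J\geq\tau\log\EE_{\overline\pi}e^{r_0/\tau}-\|r-r_0\|_\infty
\xrightarrow[\tau\to0]{}\max r_0\geq0.4 .
\]
For the last claim, take $k=2$. Then $\binom{m+2}{2}=m(m+3)/2+1$ and
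$\varepsilon(r)/\tau\to0$.
\end{proof}

\subsection{On the examples}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:examples}}]
Adding a constant to $X$ does not change $X^2-\Pi_\theta X^2$, so we take $X$ centered.

(i) Every $\pi_\theta$ is a product measure, and $X=\sum_jX_j$ with independent centered
terms. The squares $X_j^2$ belong to $\cH$, and the products $X_jX_l$ with $j<l$ are
orthogonal to $\cH$ and to each other. Hence $X^2-\Pi_\theta X^2=2\sum_{j<l}X_jX_l$, whose
$L^2$ norm is at most $\sqrt2\,\Var(X)$. With two factors,
$\EE|2X_1X_2|\leq\Var(X)$. Equality holds for the uniform policy on $\{-1,1\}^2$ and
$X=a_1+a_2$.

(ii) Every $\pi_\theta$ is log-concave, and so is the law of $X$. A log-concave random
variable satisfies $\|X\|_4\leq8\|X\|_1$ \citep[Theorem~5.22]{LV}. Thus
$\|X^2-\Pi_\theta X^2\|_1\leq\|X^2\|_2\leq64\,\Var(X)$. The upper bound on the tolerance is
the atomless case of Theorem~\ref{thm:gap}.
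\end{proof}

\section{Assumptions}\label{app:assumptions}

\begin{itemize}
\item Bounded features and rewards make the objective analytic and the support of $\mu$
compact.
\item Continuity of the features and full support of the baseline let us identify
functions of $\psi$ that agree almost everywhere.
\item The non-constancy of $h_\theta^{(i)}(\cdot,s)$ is only a normalization in the bandit
case. With several states, it forces them to share parameters, which is used in
Theorem~\ref{thm:all}. In particular it excludes one independent table per state.
\item Step-dependent rewards and transitions are used only in Theorem~\ref{thm:all}.
\item Analyticity in Theorem~\ref{thm:analytic} gives \eqref{eq:norms}: an element of
$\cH$ is controlled, with polynomial loss, by its values near one action.
\end{itemize}

\end{document}
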